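# Datalog Rewritability of Disjunctive Datalog Programs: The Largest Predicate-Level Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaminski, Nenov and Cuenca Grau proved that a disjunctive datalog program can be rewritten into datalog exactly when it can be rewritten into a linear disjunctive program. They later relaxed linearity to markability. Both conditions depend only on the *skeleton* of a program, which records the predicates in the body and head of each rule and forgets their arguments. We determine how far such conditions can go in their setting, where datasets may mention every predicate.

We introduce *fractionally markable* programs. This class is recognisable in polynomial time, strictly contains the markable programs, and has polynomial rewritings into both datalog and linear disjunctive datalog. For bounded arity, fresh constants reduce the size of these rewritings to linear. Every other skeleton can simulate all constant-free disjunctive programs, and it belongs to some program with no datalog rewriting. Ours is therefore the largest class of rewritable programs that can be defined by skeletons. For programs of arity $k\ge2$ in this class, the worst-case arity of a rewriting is exactly $3k$ in datalog and exactly $2k$ in linear disjunctive datalog. Finally, we show that rewritability of unrestricted programs is $\Sigma^0_2$-complete.

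## 1 Introduction

Disjunctive datalog represents incomplete information by means of rules with several head atoms. This makes fact entailment coNP-complete in data complexity (Eiter, Gottlob, and Mannila 1997), whereas plain datalog is tractable. One would therefore like to replace a disjunctive program by a datalog program that has the same consequences on all datasets.

Kaminski, Nenov, and Cuenca Grau (2014a) showed that this is possible if and only if the program has a *linear* rewriting, in which each body contains at most one intensional atom. Their translations in both directions are quadratic and at most double the arity. The translation into datalog was extended first to weakly linear and then to *markable* programs (Kaminski, Nenov, and Cuenca Grau 2014a; 2014b; 2016). These conditions impose no restriction on arity or on the joins in a rule, because they ignore the arguments of atoms altogether. We call such conditions *predicate-level*. Markability is the most general one known to us that guarantees rewritability.

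We find the weakest predicate-level condition that can replace linearity in this characterisation.

In Section 3 we allow a predicate to be marked with any weight between 0 and 1, and we allow the weights to depend on the queried predicate. The resulting *fractionally markable* programs strictly include the markable ones. They are a first-order counterpart of the q-Horn formulas of Boros, Crama, and Hammer (1990).

In Section 4 we rewrite these programs. For size $n$ and arity $k$, we obtain a datalog rewriting of arity $3k$ and a linear rewriting of arity $2k$, both of size $O(kn^3)$. With fresh constants and arity $3k+3$, the size drops to $O(kn)$. For bounded arity this improves on the quadratic bound even for linear programs. We also translate datalog into linear programs in size $O(n)$, without increasing the arity.

In Section 5 we prove the converse. If a program is not fractionally markable, then its skeleton can simulate every constant-free disjunctive program. It follows, with no complexity-theoretic assumption, that every predicate-level class of rewritable programs is contained in ours.

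In Section 6 we show that the arities $3k$ and $2k$ are optimal for $k\ge2$, and that the doubling of arity in the original translation into datalog is unavoidable. We also show that rewritability of arbitrary programs is $\Sigma^0_2$-complete. Thus no effective condition is complete, even if it inspects arguments.

All proofs are given in the appendix.

## 2 Preliminaries

We adopt the setting of Kaminski, Nenov, and Cuenca Grau (2014a). A *fact* is a ground function-free atom, and a *dataset* is a finite set of facts. A *rule* has the form
$$B_1\wedge\dots\wedge B_s\to H_1\vee\dots\vee H_t .$$
The body atoms are distinct, as are the head atoms, and every variable occurs in the body. An empty head is written $\bot$. A *program* is a finite set of rules, and it is *datalog* if no head has more than one atom. A predicate is *IDB* if it occurs in a head and *EDB* otherwise. A program is *linear* if no body has more than one IDB atom. Equality receives no special treatment: any axioms for it count as rules.

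Bodies may use a built-in unary symbol $\top$, which holds for all constants of the program and the dataset. We do not count $\top$ as a predicate. We exclude rules with no atoms other than $\top$-atoms, since such a rule makes every dataset with a constant inconsistent. The *size* of a program is its number of symbols. Its *arity* is the largest arity of its predicates, taken to be at least 1.

The evaluation of $\mathcal P$ on $\mathcal D$ is $\{\bot\}$ if $\mathcal P\cup\mathcal D$ is unsatisfiable, and otherwise it is the set of entailed facts. A program $\mathcal P'$, whose predicates include those of $\mathcal P$, is a *rewriting* of $\mathcal P$ if there is an injective renaming $Q\mapsto Q'$ with the following property. On every dataset over the predicates of $\mathcal P$, the renamed evaluation of $\mathcal P$ equals the evaluation of $\mathcal P'$ restricted to $\bot$ and the predicates $Q'$. Datasets may contain IDB facts. Rewritings compose.

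A *signed predicate* is $A$ or $\neg A$ for a predicate $A$; double negations cancel. The *clause* of the rule above is the list $\neg B_1,\dots,\neg B_s,H_1,\dots,H_t$ with the $\top$-atoms omitted. Its members are called *entries*. Since clauses are lists, instantiation never merges entries.

Let $\Delta$ be the set of constants in $\mathcal P\cup\mathcal D$. For $\mathcal R\subseteq\mathcal P$, the set $\mathrm{Gr}(\mathcal R,\mathcal D)$ consists of the facts in $\mathcal D$, as unit clauses, and the clauses of all instances over $\Delta$ of rules in $\mathcal R$. A fact $\alpha$ over $\Delta$ is entailed by $\mathcal P\cup\mathcal D$ iff $\mathrm{Gr}(\mathcal P,\mathcal D)\cup\{\neg\alpha\}$ is unsatisfiable.

The *shape* of a rule is the multiset of signed predicates in its clause. The *skeleton* of a program is the set of shapes of its rules. It records predicate names, including EDB ones, but not arities. A class of programs is *predicate-level* if membership depends only on the skeleton.

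## 3 Fractionally Markable Programs

A *marking* in the sense of Kaminski, Nenov, and Cuenca Grau (2014b) is a set of predicates that satisfies, in particular, three conditions:

- each rule has at most one marked body atom;
- each rule has at most one unmarked head atom;
- a rule with a marked body atom has only marked head atoms.

Datalog, linear and weakly linear programs all have markings. The following program has none.

**Example 1.** Let $\mathcal P_1$ consist of the rules
$$E(y,x)\to Q(y)\vee B(x)\vee G(x),\tag{1}$$
$$E(x,z)\wedge B(x)\wedge B(z)\to\bot,\tag{2}$$
$$E(x,z)\wedge G(x)\wedge G(z)\to\bot.\tag{3}$$
On an undirected graph, $\mathcal P_1$ entails $Q(a)$ iff the neighbourhood of $a$ is not 2-colourable. Rules (2) and (3) prevent us from marking $B$ or $G$, which leaves two unmarked head atoms in (1). ◇

The three conditions together say that a rule has at most one atom that is either a marked body atom or an unmarked head atom. This is a linear inequality, and we can relax it.

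We also discard the rules that cannot contribute to a given query. Let $O$ be a fresh nullary predicate, so that $\mathcal P\cup\mathcal D\models O$ iff $\mathcal P\cup\mathcal D$ is unsatisfiable. The *goals* of $\mathcal P$ are $O$ and the predicates of $\mathcal P$.

**Definition 2.** A *fractional marking* of a set of rules assigns a weight $w(A)\in[0,1]$ to each predicate $A$ so that every rule satisfies
$$\sum_{\text{body atoms }B(\vec s)}w(B)\;+\sum_{\text{head atoms }H(\vec t)}\bigl(1-w(H)\bigr)\;\le\;1 .$$
For a goal $Q$, let $N_Q$ be the least set that contains $Q$ and contains the body predicates of every rule whose head predicates all lie in $N_Q$. Let $\mathcal P[Q]$ be the set of rules whose head predicates all lie in $N_Q$. The program $\mathcal P$ is *fractionally markable* (FM) if $\mathcal P[Q]$ has a fractional marking for every goal $Q$. ◇

The class of FM programs is predicate-level. It contains the markable programs, since the characteristic function of a marking is a fractional marking. It also contains all programs with at most two IDB atoms per rule: give weight $\frac12$ to IDB predicates and 0 to the others. Program $\mathcal P_1$ is of neither kind, but it is FM, with $w(E)=0$, $w(B)=w(G)=\frac12$ and $w(Q)=1$.

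We extend $w$ to signed predicates and literals by $\beta(\neg A)=w(A)$ and $\beta(A)=1-w(A)$. The inequality then says that the entries of each clause have total weight at most 1.

Let $G_Q$ be the digraph on signed predicates that has an edge $\neg L\to L'$ whenever $L$ and $L'$ are the signed predicates of two different entries of a rule in $\mathcal P[Q]$. Call $L$ *tied* if $L$ and $\neg L$ lie in the same strongly connected component of $G_Q$.

**Proposition 3.** *The following are equivalent for each goal $Q$.*

1. *$\mathcal P[Q]$ has a fractional marking.*
2. *$\mathcal P[Q]$ has a fractional marking with values in $\{0,\frac12,1\}$.*
3. *No rule in $\mathcal P[Q]$ has three entries with tied signed predicates.*

*These conditions can be checked, and a marking as in (2) computed if one exists, in polynomial time.*

## 4 Rewriting Fractionally Markable Programs

To prove $Q(a)$ from $\mathcal P_1$, assume $\neg Q(a)$. Rule (1) then says that each neighbour of $a$ satisfies $B$ or $G$, but this determines no further atom. Now take a vertex $b$ on an odd cycle of neighbours, and make a second assumption. Both $B(b)$ and $\neg B(b)$ propagate around the cycle to a contradiction. One additional assumption of this kind always suffices.

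Let $F$ be a finite set of ground clauses over a nonempty finite set of atoms. Suppose that literals have weights in $\{0,\frac12,1\}$, that $\beta(\neg\ell)=1-\beta(\ell)$, and that every clause has total weight at most 1. For a literal $h$, let $U(h)$ be the least set that contains $h$ and is closed under the following step:

> If $\ell$ is an entry of positive weight in a clause, and the complements of all other entries of that clause are in $U(h)$, then $\ell\in U(h)$.

We say that $h$ *fails* if $U(h)$ contains the complements of all entries of some clause.

**Lemma 4.** *$F$ is unsatisfiable iff there is an atom $a$ such that both $a$ and $\neg a$ fail.*

### From FM Programs to Datalog and to Linear Programs

We first express this test in datalog. A *pattern* is a pair $(\gamma,C)$ of a conjunction $\gamma$ and a clause $C$. It stands for those instances of $C$ for which $\gamma$ holds. There are three kinds:

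- The *rule pattern* of $r$ consists of $\top$-atoms for the variables of $r$, and the clause of $r$.
- The *data pattern* of a predicate $A$ of $\mathcal P$ is $(A(\vec x),\,A(\vec x))$.
- The *goal pattern* of $Q$ is $(\mathit{Hyp}_Q(\vec x),\,\neg Q(\vec x))$, where $\mathit{Hyp}_Q$ is fresh.

**Definition 5.** Let $\mathcal P$ be FM and $Q$ a goal. Fix a fractional marking of $\mathcal P[Q]$ with values in $\{0,\frac12,1\}$. For signed goals $H$ and $L$, take fresh predicates $U^H_L$ and $\mathit{Fail}^H$, different for each $Q$. For $\ell=L(\vec t)$, write $[\ell]^H$ for $U_L^H(\vec t,\vec u)$, where $\vec u$ is a tuple of fresh variables whose length is the arity of $H$.

The program $T_Q$ contains the rules below for every $H$. Here $(\gamma,\ell_1\dots\ell_m)$ ranges over the rule patterns of $\mathcal P[Q]$, all data patterns, and the goal pattern of $Q$. Each body also contains $\top$-atoms for all variables of its rule.

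1. $\to[H(\vec u)]^H$.
2. $\gamma\wedge\bigwedge_{j\ne i}[\neg\ell_j]^H\to[\ell_i]^H$, for each $i$ with $\beta(\ell_i)>0$.
3. $\gamma\wedge\bigwedge_j[\neg\ell_j]^H\to\mathit{Fail}^H(\vec u)$.
4. $\mathit{Fail}^H(\vec u)\wedge\mathit{Fail}^{\neg H}(\vec u)\to\bot$.

Call the $U$-, $\mathit{Fail}$- and $\mathit{Hyp}$-atoms *auxiliary*. We form two programs from the $T_Q$.

- For $\Xi^*(\mathcal P)$, append fresh variables $\vec y$, as many as the arity of $Q$, to every auxiliary atom of $T_Q$. Add $\top$-atoms for $\vec y$ to the bodies, and replace the head $\bot$ by $Q'(\vec y)$. Add the rule $\top(\vec y)\to\mathit{Hyp}_Q(\vec y,\vec y)$.
- For $\Psi^*(\mathcal P)$, move every auxiliary atom of $T_Q$ to the opposite side of its rule, and replace its predicate $A$ by a fresh predicate $A^c$. Rename $\mathit{Hyp}_Q^c$ to $Q'$.

In each case, take the union over all goals. Then add $O'\to\bot$, and a rule $\to\mathit{Const}(c)$ for each constant $c$ of $\mathcal P$, where $\mathit{Const}$ is fresh. ◇

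**Theorem 6.** *Let $\mathcal P$ be an FM program of size $n$ and arity $k$. Then $\Xi^*(\mathcal P)$ is a datalog rewriting of arity at most $3k$, and $\Psi^*(\mathcal P)$ is a linear rewriting of arity at most $2k$. Both have size $O(kn^3)$, contain no new constants, and are computable in polynomial time.*

### Rewritings of Linear Size

Fresh constants let us store the two assumptions in arguments, rather than in predicate names. The resulting construction does not need a marking.

For each signed goal $L$ take a fresh constant $c_L$. The *code* of a literal $L(\vec t)$ is the tuple $\langle L(\vec t)\rangle=(c_L,\vec t,c_L,\dots,c_L)$ of length $k+1$. Bold letters denote tuples of $k+1$ fresh variables. The atom $\mathit{False}(\mathbf g,\mathbf h,\mathbf v)$ will mean that $\mathbf v$ is false whenever $\mathbf g$ and $\mathbf h$ are false.

**Definition 7.** For a program $\mathcal P$, let $\Theta(\mathcal P)$ consist of the following rules.

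1. $A(\vec x)\to\mathit{Dom}(x_i)$ for each predicate $A$ of $\mathcal P$ and each $i$, and $\to\mathit{Dom}(c)$ for each constant $c$ of $\mathcal P$.
2. $\bigwedge_i\mathit{Dom}(x_i)\to\mathit{Comp}(\langle L(\vec x)\rangle,\langle\neg L(\vec x)\rangle)$ for each signed goal $L$, and $\mathit{Comp}(\mathbf v,\mathbf v')\to\mathit{Lit}(\mathbf v)$.
3. $\mathit{Lit}(\mathbf v)\wedge\mathit{Lit}(\mathbf z)\to\mathit{Sel}(\mathbf v,\mathbf z,\mathbf v)$ and $\mathit{Lit}(\mathbf v)\wedge\mathit{Lit}(\mathbf z)\to\mathit{Sel}(\mathbf z,\mathbf z,\mathbf v)$.
4. $\mathit{Lit}(\mathbf g)\wedge\mathit{Lit}(\mathbf h)\to\mathit{False}(\mathbf g,\mathbf h,\mathbf h)$.
5. For each rule pattern of $\mathcal P$ (with $\mathit{Dom}$ in place of $\top$) and each data pattern, with condition $\gamma$ and entries coded by $e_1,\dots,e_m$, the rule
$$\gamma\wedge\mathit{Lit}(\mathbf g)\wedge\mathit{Lit}(\mathbf h)\wedge\mathit{Comp}(\mathbf z,\mathbf z')\wedge\bigwedge_{i=1}^m\bigl(\mathit{Sel}(e_i,\mathbf z,\mathbf u_i)\wedge\mathit{False}(\mathbf g,\mathbf h,\mathbf u_i)\bigr)\to\mathit{False}(\mathbf g,\mathbf h,\mathbf z').$$
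One further rule of this form has $\gamma=\mathit{Comp}(\mathbf g,\mathbf g')$, $m=1$ and $e_1=\mathbf g'$.
6. $\mathit{Comp}(\mathbf h,\mathbf h')\wedge\mathit{False}(\mathbf g,\mathbf h,\mathbf h')\wedge\mathit{False}(\mathbf g,\mathbf h',\mathbf h)\to\mathit{Ref}(\mathbf g)$.
7. $\mathit{Ref}(\langle Q(\vec x)\rangle)\to Q'(\vec x)$ for each goal $Q$, and $O'\to\bot$. ◇

Rule 5 says that if each entry of a clause is false or equal to $\mathbf z$, then the complement of $\mathbf z$ is false. A single rule thus performs all propagation steps for a clause.

**Theorem 8.** *For $\mathcal P$ of size $n$ and arity $k$, the datalog program $\Theta(\mathcal P)$ has size $O(kn)$ and arity at most $3k+3$. If $\mathcal P$ is FM, then $\Theta(\mathcal P)$ is a rewriting of $\mathcal P$.*

### From Datalog to Linear Programs

In this direction, neither the quadratic size nor the doubling of arity is needed.

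**Proposition 9.** *Every datalog program of size $n$ has a linear rewriting of size $O(n)$, with the same arity and no new constants.*

Combining these results gives the following.

**Corollary 10.** *A program has a datalog rewriting iff it has a linear rewriting iff it has an FM rewriting. Every FM program of size $n$ and arity $k$ has a linear rewriting of size $O(kn)$, using fresh constants.*

## 5 Characterisation of Rewritable Skeletons

Suppose that $\mathcal P$ is not FM. By Proposition 3, some rule has three tied entries. This rule provides a three-way disjunction, and paths in $G_Q$ connect each of its entries to literals of either sign. We show that this suffices to simulate arbitrary clauses.

**Theorem 11.** *Let $\mathcal P$ be a program that is not FM. For every constant-free program $\mathcal R$, there are a program $\mathcal R'$ with the same skeleton as $\mathcal P$ and a fact $\alpha$ such that*
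$$\mathcal R\cup\mathcal D\text{ is unsatisfiable}\iff\mathcal R'\cup\mathcal D'\models\alpha$$
*for every dataset $\mathcal D$ over the predicates of $\mathcal R$ that contains a constant. Here $\mathcal D'$ consists of a fixed set of facts and one fact $X(c_E,\vec a,c_E,\dots,c_E)$ for each $E(\vec a)\in\mathcal D$, where $X$ is a fixed predicate and $c_E$ is a constant naming $E$.*

The program $\mathcal R'$ uses constants and may have several rules of the same shape. Both features can be avoided if we allow new EDB atoms. Let $\mathcal P^\circ$ be obtained from $\mathcal P$ as follows. Delete the $\top$-atoms, make all predicates unary, and give each atom its own variable. Then add to the body of each rule $r$ an atom with a fresh predicate $\mathit{Guard}_r$ on all variables of the rule.

**Theorem 12.** *The following are equivalent for every program $\mathcal P$.*

1. *$\mathcal P$ is FM.*
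2. *Every program with the skeleton of $\mathcal P$ has a datalog rewriting.*
3. *Every program with the skeleton of $\mathcal P$ has a linear rewriting.*
4. *$\mathcal P^\circ$ has a datalog rewriting.*

*If these conditions fail, then fact entailment is coNP-complete in data complexity, both for $\mathcal P^\circ$ and for some program with the skeleton of $\mathcal P$.*

**Corollary 13.** *The FM programs form the largest predicate-level class all of whose members are datalog rewritable.*

Thus, if a skeleton guarantees a rewriting at all, then the single transformation $\Theta$ provides one. An individual program outside our class may still be rewritable, but its skeleton cannot certify this.

## 6 Lower Bounds

### Arity of Rewritings

We adapt Example 1, and the introductory example of Kaminski, Nenov, and Cuenca Grau (2014a), to $k$-tuples. Let $V$ be $k$-ary and $E$ binary, and put
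$$J(\vec x,\vec z)\;=\;V(\vec x)\wedge V(\vec z)\wedge\bigwedge_{i,j\le k}\bigl(E(x_i,z_j)\wedge E(z_j,x_i)\bigr).$$
The linear program $\mathcal L_k$ consists of
$$V(\vec x)\to B(\vec x)\vee G(\vec x),\qquad J(\vec x,\vec z)\wedge B(\vec x)\to G(\vec z),\qquad J(\vec x,\vec z)\wedge G(\vec x)\to B(\vec z).$$
The program $\mathcal W_k$ is $\mathcal P_1$ with $k$-tuples in place of variables and $J$ in place of $E$. It is FM, with the weights used for $\mathcal P_1$ and $w(V)=0$. For $k\ge2$, both programs have arity $k$.

**Theorem 14.** *Let $k\ge2$.*

1. *Every datalog rewriting of $\mathcal L_k$ has arity at least $2k$.*
2. *Every datalog rewriting of $\mathcal W_k$ has arity at least $3k$.*
3. *Every linear rewriting of $\mathcal W_k$ has arity at least $2k$.*

*These bounds hold for rewritings of any size, with or without constants.*

The arities in Theorem 6 are therefore optimal. In particular, FM programs are beyond the reach of any translation into datalog that only doubles arities.

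### Beyond Skeletons

A program is rewritable if there exists a linear program that agrees with it on all datasets. The next result shows that this alternation of quantifiers cannot be removed.

**Theorem 15.** *Datalog rewritability is $\Sigma^0_2$-complete. Hardness holds for constant-free programs of arity three with a single disjunctive rule.*

**Corollary 16.** *Neither the rewritable nor the non-rewritable programs are recursively enumerable. No computable function of a rewritable program bounds the size of its smallest datalog rewriting.*

## 7 Related Work

The closest work is that of Kaminski, Nenov, and Cuenca Grau (2014a; 2014b; 2016) on linear and markable programs, which Kaminski and Cuenca Grau (2015) extended to function symbols. Exchanging atoms between body and head, and carrying the goal in extra arguments, are their ideas. We use both in Definition 5 and the former in Proposition 9.

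The propositional ingredients of Sections 3 and 4 are known. Boros, Crama, and Hammer (1990) introduced q-Horn formulas. Boros et al. (1994) described them by the linear program that we apply to skeletons, and Boros, Hammer, and Sun (1994) recognised them using strongly connected components. Gwynne and Kullmann (2014) observed that q-Horn formulas can be refuted by failed-literal reasoning. Proposition 3 and Lemma 4 are versions of these results, and we prove them in the form that we need. Constants have been used to shorten rewritings by Gottlob and Schwentick (2012) and by Ahmetaj, Ortiz, and Šimkus (2020).

Theorem 12 is a dichotomy in the tradition of Schaefer (1978). Fact entailment for $\mathcal P^\circ$ is the complement of a many-sorted Boolean constraint problem, and such problems were studied algebraically by Bulatov and Jeavons (2003). Truszczyński (2011) classified propositional disjunctive programs by the numbers of atoms in their rules, without distinguishing predicates. Theorem 11 differs from these results in that it treats first-order rules and may not add even an EDB atom to a shape.

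Complete decision procedures for datalog rewritability are known for $\mathcal{ALC}$ ontologies with atomic queries and for monadic disjunctive programs (Bienvenu et al. 2014; Feier, Kuusisto, and Lutz 2019; Mottet et al. 2021). They are more precise on those fragments, but they do not apply to rules of unrestricted arity. Undecidability was known for $\mathcal{ALCF}$ ontologies (Bienvenu et al. 2014; Kaminski and Cuenca Grau 2015). Theorem 15 parallels the $\Sigma_2^0$-completeness of datalog boundedness (Gaifman et al. 1993). Our lower bounds use two standard tools: unravelling of derivations (Feder and Vardi 1998) and monotone circuits (Afrati, Cosmadakis, and Yannakakis 1995).

## 8 Conclusion

We have identified the skeletons that guarantee datalog rewritability and determined the worst-case arity that their rewritings require. The rewritings remain correct if datasets are restricted to EDB facts. Our proof of maximality, however, uses IDB facts, and we do not claim it under that restriction. We also leave open whether the cubic bound in Theorem 6 can be lowered without introducing constants.

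## A Proofs for Section 3

**Proof of Proposition 3.** Clearly (2) implies (1).

Assume (1). An edge $\neg L\to L'$ gives $\beta(L')\le1-\beta(L)=\beta(\neg L)$. Weights therefore never increase along edges, so every tied signed predicate has weight $\frac12$. Three tied entries would weigh $\frac32$, and (3) follows.

Assume (3). Number the components of $G_Q$ in topological order, so that the number $t(L)$ of the component of $L$ never decreases along an edge. Put $d(L)=t(\neg L)-t(L)$. Let $\beta(L)$ be $1$, $\frac12$ or $0$ according as $d(L)$ is positive, zero or negative. Then $\beta(\neg L)=1-\beta(L)$, and $d(L)=0$ iff $L$ is tied.

If $L$ and $L'$ belong to different entries of a rule, then $t(\neg L)\le t(L')$ and $t(\neg L')\le t(L)$. Hence $d(L)+d(L')\le0$. So if one entry has weight 1, all others have weight 0. Otherwise, by (3), at most two entries have weight $\frac12$ and the rest have weight 0. This proves (2).

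The sets $N_Q$, the graph $G_Q$ and its components are computable in polynomial time. ∎

**Lemma 17.** *Let $Q$ be a goal and $\alpha$ a $Q$-fact over $\Delta$. Then $\mathcal P\cup\mathcal D\models\alpha$ iff $\mathrm{Gr}(\mathcal P[Q],\mathcal D)\cup\{\neg\alpha\}$ is unsatisfiable.*

**Proof.** One direction holds because $\mathcal P[Q]\subseteq\mathcal P$. For the other, take a model of the displayed clause set and make all atoms with predicates outside $N_Q$ true. The rules of $\mathcal P[Q]$ mention only predicates in $N_Q$, so they still hold. Every other rule has a true head atom. Moreover, $\mathcal D$ remains true and $\alpha$ remains false. ∎

## B Proofs for Section 4

**Proof of Lemma 4.** A model of $F$ that satisfies $h$ satisfies all of $U(h)$. A failing literal is therefore false in every model, which proves the "if" direction.

Suppose that $F$ is unsatisfiable. Let $U_0$ be the least set that contains an entry of weight 1 of a clause whenever it contains the complements of all other entries of that clause. Then $U_0\subseteq U(h)$ for every $h$.

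Assign truth values to the atoms whose weight is not $\frac12$, by making a literal of weight 1 true iff it belongs to $U_0$. A literal of weight 0 is then false iff its complement is in $U_0$. Every clause with an entry of weight 1 is satisfied. Indeed, its other entries have weight 0, and if they are all false then the entry of weight 1 belongs to $U_0$.

Each clause not yet satisfied consists of at most two entries of weight $\frac12$, together with entries whose complements are in $U_0$. Deleting the latter entries from these clauses gives an unsatisfiable set $F'$ of clauses of length at most two. If $F'$ contains the empty clause, then every literal fails.

Otherwise, consider the implication graph of $F'$. It has edges $\neg\ell\to\ell'$ and $\neg\ell'\to\ell$ for each clause $\ell,\ell'$, and an edge $\neg\ell\to\ell$ for each unit clause $\ell$. Since $F'$ is unsatisfiable, some atom $a$ lies in the same strongly connected component as $\neg a$ (Aspvall, Plass, and Tarjan 1979). Each set $U(h)$ is closed under the edges of this graph.

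Let $h\in\{a,\neg a\}$, and let $p\to\neg h$ be the last edge of a path from $h$ to $\neg h$. This edge comes from a clause of $F'$ whose entries are among $\neg p$ and $\neg h$. As $p,h\in U(h)$, the corresponding clause of $F$ shows that $h$ fails. ∎

**Proof of Theorem 6.** Fix a dataset $\mathcal D$. Both constructed programs have exactly the constants of $\mathcal P$, so $\top$ ranges over $\Delta$ throughout; we read the programs $T_Q$ over the same domain.

Let $S$ be a set of $\mathit{Hyp}_Q$-facts over $\Delta$. The patterns used in $T_Q$ describe the clause set
$$F=\mathrm{Gr}(\mathcal P[Q],\mathcal D)\cup\{\neg Q(\vec a)\mid\mathit{Hyp}_Q(\vec a)\in S\}.$$
We take its atoms to be all goal atoms over $\Delta$; there is at least one, namely $O$. The additional unit clauses have weight at most 1, so Lemma 4 applies.

Rules 1–3 of $T_Q$ transcribe the definitions of $U(h)$ and of failure. By induction on derivations, they derive $U_L^H(\vec c,\vec d)$ iff $L(\vec c)\in U(H(\vec d))$, and they derive $\mathit{Fail}^H(\vec d)$ iff $H(\vec d)$ fails. Hence $T_Q\cup\mathcal D\cup S$ is unsatisfiable iff $F$ is. Using Lemma 17, we obtain two facts.

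- (a) $T_Q\cup\mathcal D\cup\{\mathit{Hyp}_Q(\vec a)\}$ is unsatisfiable iff $\mathcal P\cup\mathcal D\models Q(\vec a)$.
- (b) If $\mathcal P\cup\mathcal D$ is satisfiable, then so is $T_Q\cup\mathcal D$.

Consider $\Xi^*(\mathcal P)$. The auxiliary facts for $Q$ whose appended arguments are $\vec a$ are exactly those derived by $T_Q$ from $\mathcal D\cup\{\mathit{Hyp}_Q(\vec a)\}$. By (a), $Q'(\vec a)$ is derived iff $\mathcal P\cup\mathcal D\models Q(\vec a)$. The case $Q=O$ shows that unsatisfiability is preserved as well.

Consider $\Psi^*(\mathcal P)$. The predicates of $\mathcal P$ are EDB in it. A rule of $T_Q$ has at most one head atom, so the corresponding rule of $\Psi^*(\mathcal P)$ has at most one IDB body atom. Hence the program is linear.

Read $A^c$ as the complement of $A$ over $\Delta$. Apart from $\mathit{Const}$, the models of $\Psi^*(\mathcal P)\cup\mathcal D$ then correspond to the models of $\bigcup_QT_Q\cup\mathcal D\cup\{\mathit{Hyp}_O\}$. Under this correspondence, $Q'(\vec a)$ is false iff $\mathit{Hyp}_Q(\vec a)$ is true. The programs $T_Q$ share only the predicates of $\mathcal P$, which occur only in bodies, so their satisfiability can be checked separately.

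If $\mathcal P\cup\mathcal D$ is unsatisfiable, then (a) for $O$ shows that there is no model. Otherwise, (a) and (b) show that there is a model, and that $Q'(\vec a)$ can be false iff $\mathcal P\cup\mathcal D\not\models Q(\vec a)$.

For the size, note that the patterns have total size $O(n)$ and that each has at most two entries of positive weight. Each of the $O(n^2)$ pairs $(Q,H)$ therefore contributes $O(kn)$ symbols. The arity bounds are immediate from the construction. ∎

**Proof of Theorem 8.** The rules in item 1 have total size $O(kn)$. A pattern with $m$ entries yields one rule, which consists of $\gamma$ and $O(m)$ atoms of arity at most $3k+3$. The remaining rules also have total size $O(kn)$.

In the least model of the rules other than $O'\to\bot$, the predicate $\mathit{Dom}$ is $\Delta$. The predicate $\mathit{Lit}$ holds exactly for the codes of ground literals over $\Delta$, and $\mathit{Comp}$ relates complementary literals. Coding is injective, even if $\mathcal D$ mentions some $c_L$, so we identify literals with their codes. All blocks of arguments of $\mathit{Sel}$, $\mathit{False}$ and $\mathit{Ref}$ are literals, and $\mathit{Sel}(e,z,u)$ holds iff $u=e$ or $z=e$.

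*Soundness.* We claim that if $\mathit{False}(g,h,v)$ is derived, then $v$ is false in every model of $\mathrm{Gr}(\mathcal P,\mathcal D)$ in which $g$ and $h$ are false. This is clear for Rule 4.

For Rule 5, such a model makes some entry $e_i$ true; for the last rule of item 5, this is because $g$ is false. By induction $u_i$ is false, so $u_i\ne e_i$ and hence $z=e_i$. Thus $z'$ is false, which proves the claim.

If Rule 6 derives $\mathit{Ref}(g)$, then in a model falsifying $g$ the falsity of either of $h,h'$ implies that of the other. This is impossible, so $g$ is entailed.

*Completeness.* Let $\mathcal P$ be FM, and suppose that $\mathcal P\cup\mathcal D$ entails a $Q$-fact $g$ over $\Delta$, where $Q$ is a goal. By Lemma 17, the set $F=\mathrm{Gr}(\mathcal P[Q],\mathcal D)\cup\{\neg g\}$ is unsatisfiable. Lemma 4 applies to it by Proposition 3. Every clause of $F$, including $\neg g$, is covered by a rule in item 5.

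We show by induction that $\ell\in U(h)$ implies $\mathit{False}(g,\neg h,\neg\ell)$. For $\ell=h$, use Rule 4. If $\ell_i$ is obtained from a clause $\ell_1,\dots,\ell_m$, use Rule 5 with $z=\ell_i$, $u_i=\neg h$, and $u_j=\ell_j$ for $j\ne i$.

If $h$ fails because of a clause $\ell_1,\dots,\ell_m$, use Rule 5 with $z=\neg h$ and $u_j=\ell_j$ for all $j$. This derives $\mathit{False}(g,\neg h,h)$. By Lemma 4, two complementary literals fail, so Rule 6 derives $\mathit{Ref}(g)$. Item 7 then gives the required output, including $\bot$ when $g=O$. ∎

**Proof of Proposition 9.** For each predicate $A$, take fresh predicates $A^c$ and $A'$ and the rules
$$A(\vec x)\wedge A^c(\vec x)\to\bot,\qquad \top(\vec x)\to A'(\vec x)\vee A^c(\vec x).$$
Replace each original rule, with non-$\top$ body atoms $B_1,\dots,B_s$ and head $H$, by
$$\gamma\wedge H^c\to B_1^c\vee\dots\vee B_s^c .$$
Here $\gamma$ consists of $\top$-atoms for all terms of the rule, and $H^c$ is omitted if the head is empty. The original predicates are now EDB, so the new program is linear. Its size is $O(n)$.

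In any model of the new program and $\mathcal D$, the complements of the $A^c$ form a model $M$ of the original program and $\mathcal D$. Moreover, each $A'$ contains the extension of $A$ in $M$. Conversely, every such $M$ arises in this way, with $A'$ equal to that extension. Satisfiability and the entailed facts are therefore preserved. ∎

Corollary 10 follows because datalog and linear programs are FM and rewritings compose. For its size bound, apply Proposition 9 to $\Theta(\mathcal P)$.

## C Proofs for Section 5

**Proof of Theorem 11.** Choose a goal $Q$ for which $\mathcal P[Q]$ has no fractional marking. Since $\mathcal P[O]\subseteq\mathcal P[A]$ for every predicate $A$, we may take $Q\ne O$.

By Proposition 3, some rule $r^*\in\mathcal P[Q]$ has three entries with tied signed predicates $L_1,L_2,L_3$. There are edges $\neg L_i\to L_j$ for $i\ne j$, so all the $L_i$ and $\neg L_i$ lie in one component of $G_Q$. Let $X$ be the predicate of $L_1$. From each $L_i$ there are walks of positive length both to $X$ and to $\neg X$.

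*Preparation.* Split the long clauses of $\mathcal R$ in the usual way, using fresh predicates on all variables of the clause, and repeat entries in short clauses. This gives universally quantified clauses with exactly three entries. Over any domain, they are satisfiable together with $\mathcal D$ iff $\mathcal R$ is. Let $m\ge1$ bound their arities and their numbers of variables.

Give every predicate of $\mathcal P$ arity $m+1$. For a constant $c$, called a *tag*, write $A(c;\vec t)$ for $A(c,\vec t,c,\dots,c)$. Use two distinguished tags $0$ and $1$, and put $0_A=A(0,\dots,0)$ and $1_A=A(1,\dots,1)$. Take a further tag $c_E$ for each predicate $E$ of the three-entry clauses. Represent $E(\vec t)$ by $X(c_E;\vec t)$, and $\neg E(\vec t)$ by its negation.

The fixed facts of $\mathcal D'$ are the $1_A$, for all predicates $A$ of $\mathcal P$. We set $\alpha=0_Q$.

To *fill* a rule of $\mathcal P$, we prescribe literals for some of its entries, with the appropriate signed predicates. Each other body atom becomes $B(1;z)$, and each other head atom becomes $H(0;z)$, with a separate fresh variable $z$ for each atom. These variables keep the atoms distinct. All rules constructed below receive $\top$-atoms for their variables.

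*Construction.* The program $\mathcal R'$ has three groups of rules.

(i) For each rule of $\mathcal P$, include a copy with body atoms $B(0;z)$ and head atoms $H(1;z)$, again with separate variables.

(ii) Enumerate $N_Q$, starting with $Q$, in the order in which its members are generated. Each $A\ne Q$ in $N_Q$ occurs in the body of a rule whose head predicates all precede $A$. Fill that rule, prescribing $\neg0_A$ for one body occurrence of $A$.

(iii) Consider each three-entry clause $\ell_1,\ell_2,\ell_3$, with variables $\vec x$. For $i=1,2,3$, choose a walk
$$L_i=M_0\to M_1\to\dots\to M_s,\qquad s\ge1,$$
where $M_s$ is $X$ if $\ell_i$ is positive and $\neg X$ otherwise. For $j<s$, put $\lambda^i_j=M_j(c;\vec x)$ with a new tag $c$ each time. Let $\lambda_s^i$ be the representation of $\ell_i$.

The edge $M_j\to M_{j+1}$ comes from a rule of $\mathcal P[Q]$ with entries signed $\neg M_j$ and $M_{j+1}$. Fill that rule, prescribing $\neg\lambda^i_j$ and $\lambda^i_{j+1}$. Finally, fill $r^*$, prescribing $\lambda_0^1,\lambda_0^2,\lambda_0^3$.

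Prescribed entries of the same rule have different tags, so every constructed rule has the shape of the rule from which it was built. By (i), all shapes of $\mathcal P$ occur. The two programs therefore have the same skeleton.

*Correctness.* Let $\Delta$ be the set of constants of $\mathcal D$, and $\Delta'\supseteq\Delta$ that of $\mathcal R'\cup\mathcal D'$.

Suppose that $\mathcal R'\cup\mathcal D'$ has a model in which $0_Q$ is false. In a filled rule, instantiate the extra variables by 1 in the body and by 0 in the head. The unprescribed body atoms then become facts $1_B$, and the unprescribed head atoms become atoms $0_H$.

By induction along the enumeration, the rules in (ii) make $0_A$ false for all $A\in N_Q$. The rules in (iii) come from $\mathcal P[Q]$, so the model satisfies the disjunction of the prescribed entries of each of them. For every assignment to $\vec x$, some $\lambda_0^i$ is therefore true, and the implications along its walk make $\lambda^i_s$ true. Interpreting $E(\vec a)$ as $X(c_E;\vec a)$ over $\Delta$ gives a model of the three-entry clauses and $\mathcal D$.

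Conversely, take a model of the three-entry clauses and $\mathcal D$ over $\Delta$. Since $\Delta$ is nonempty, there is a map $\Delta'\to\Delta$ that fixes $\Delta$. Pulling the model back along this map gives a model over $\Delta'$, because the clauses are constant-free. Now define a structure for $\mathcal R'$:

- give $X(c_E;\vec a)$ the value of $E(\vec a)$;
- give each instance of $\lambda^i_j$ the value of the corresponding instance of $\ell_i$;
- make all atoms with tag 1 true;
- make all remaining atoms false, including those with tag 0.

The tags keep these assignments apart. Each rule in (i) has a false body atom or a true head atom. Each rule in (ii) or (iii) has a true prescribed entry. The structure satisfies $\mathcal D'$ and falsifies $0_Q$. ∎

**Proof of Theorem 12.** Condition (1) depends only on the skeleton, so it implies (2) by Theorem 6. Conditions (2) and (3) are equivalent by Corollary 10.

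Condition (1) also implies (4). For a goal $Q$ of $\mathcal P$, the rules of $\mathcal P^\circ[Q]$ correspond to those of $\mathcal P[Q]$. The rules of $\mathcal P^\circ[\mathit{Guard}_r]$ correspond to those of $\mathcal P[O]$. Giving the guards weight 0 shows that $\mathcal P^\circ$ is FM.

Suppose now that (1) fails. Apply Theorem 11 to the program $\mathcal R$ with rules
$$\top(x)\to C_1(x)\vee C_2(x)\vee C_3(x),\qquad E(x,y)\wedge C_i(x)\wedge C_i(y)\to\bot\quad(i=1,2,3).$$
For a nonempty edge set $\mathcal D$, we have $\mathcal R'\cup\mathcal D'\models\alpha$ iff the graph is not 3-colourable. This proves coNP-hardness for $\mathcal R'$. Membership in coNP holds for every fixed program, by grounding.

The map $\mathcal D\mapsto\mathcal D'$ is given by datalog rules. A datalog rewriting of $\mathcal R'$ would thus yield a datalog program for non-3-colourability. Its constants, which we may take to be disjoint from the graph, can be compiled into predicate names. But 3-colourability is not definable in finite-variable infinitary logic (Dawar 1998), so its complement is not definable in datalog. Hence (2) fails.

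For (4), regard each $(m+1)$-tuple of constants as a single constant, so that the atoms of $\mathcal R'$ become unary. Let $\mathcal D^\circ$ consist of $\mathcal D'$ and the following guard facts. For every ground instance of a rule of $\mathcal R'$ built from $r$, include the $\mathit{Guard}_r$-fact that lists the arguments of its entries.

Guards occur in no head, so we may interpret them as in $\mathcal D^\circ$. The instances of $\mathcal P^\circ$ with a true guard are then exactly the instances of $\mathcal R'$. Thus $\mathcal P^\circ\cup\mathcal D^\circ\models\alpha$ iff $\mathcal R'\cup\mathcal D'\models\alpha$, which proves coNP-hardness for $\mathcal P^\circ$.

The dataset $\mathcal D^\circ$ is definable from $\mathcal D$ by datalog rules on tuples. Suppose that $\mathcal P^\circ$ had a datalog rewriting. Replace each of its variables by $m+1$ variables, and each of its constants by a tuple of fresh constants. Replace $\top$ by a predicate defined to hold for these tuples and for those occurring in $\mathcal D^\circ$. Together with the rules for $\mathcal D^\circ$, this would again define non-3-colourability in datalog. ∎

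Corollary 13 follows from the equivalence of (1) and (2).

## D Proofs for Section 6

On a dataset over $\{V,E\}$, the formula $J$ defines an undirected graph on the $V$-tuples, which we call the *tuple graph*. Both $\mathcal L_k$ and $\mathcal W_k$ are satisfiable with every such dataset. The following facts are immediate from the rules.

- $\mathcal L_k$ entails $B(\vec a)$ if $\vec a$ lies on an odd cycle, and does not entail it if the tuple graph is bipartite.
- $\mathcal W_k$ entails $Q(\vec a)$ iff the subgraph induced by the neighbours of $\vec a$ is not bipartite.

**Lemma 18.** *Let $k\ge2$. On datasets over $\{V,E\}$, no datalog program of arity less than $2k$ defines the $B$-facts entailed by $\mathcal L_k$. No datalog program of arity less than $3k$ defines the $Q$-facts entailed by $\mathcal W_k$.*

**Proof.** Put $j=2$ for $\mathcal L_k$ and $j=3$ for $\mathcal W_k$. Suppose that $\Pi$ has arity less than $jk$ and defines the relation in question by its predicate $\mathit{Out}$. Let $v\ge k$ bound the number of argument positions in any rule of $\Pi$, and choose an odd $N>\max(v,3)$.

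Take a cycle of length $N$. If $j=3$, add a hub adjacent to all its vertices. Replace each vertex by a *block* of $k$ new constants that do not occur in $\Pi$. Let $\mathcal D$ assert $V$ for each block, and $E$ in both directions between all members of adjacent blocks. Let $\vec a$ be any block if $j=2$, and the hub if $j=3$.

There is a derivation tree of $\mathit{Out}(\vec a)$ from $\Pi\cup\mathcal D$. In it, we regard $\top(c)$, for $c$ in $\mathcal D$, as derived from a fact of $\mathcal D$ containing $c$.

Unravel this tree as follows. At each node, make separate copies of the constants of $\mathcal D$ that occur in its fact or in the facts of its children. These copies form the *bag* of the node. Identify the copies of $c$ at a node and at its parent exactly when $c$ occurs in the fact at that node. The copied dataset facts at the leaves form a dataset $\mathcal D^*$ with the following properties.

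- $\Pi$ derives $\mathit{Out}(\vec a^*)$ from $\mathcal D^*$, where $\vec a^*$ is the copy of $\vec a$ at the root.
- The bags form a tree decomposition of $\mathcal D^*$. They have size at most $v$, and adjacent bags share fewer than $jk$ elements.
- The map $\pi$ that sends copies to originals is a homomorphism to $\mathcal D$, and it is injective on each bag.

Each $V$-tuple of $\mathcal D^*$ is mapped to a block. Distinct $V$-tuples within one bag are mapped to distinct blocks, so they are disjoint. The tuple graph of $\mathcal D^*$ has no loops.

By the first property and the facts stated before the lemma, this tuple graph contains an odd cycle. If $j=3$, the cycle can be chosen among the neighbours of $\vec a^*$.

Consider the elements of an edge of the cycle, together with those of $\vec a^*$ if $j=3$. Any two of them occur in a common fact. By the clique property of tree decompositions, they all lie in one bag. Choose such a node for each edge of the cycle.

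Suppose that the chosen nodes are not all equal, and take a tree edge that separates two of them. As we go round the cycle, the side of the chosen node changes at two or more different vertices. Both of these $V$-tuples lie in the intersection of the two bags at the tree edge, and so does $\vec a^*$ if $j=3$. This intersection then contains $j$ disjoint $k$-tuples, which is impossible.

The whole cycle therefore lies in one bag and has length at most $v$. Its image under $\pi$ is an odd closed walk of length at most $v$ in the original $N$-cycle. This contradicts $N>v$. ∎

**Proof of Theorem 14.** Parts 1 and 2 follow from Lemma 18.

For Part 3, take a linear rewriting of arity $p$. We turn it into a datalog program of arity at most $p+k$ that defines $Q'$, following Kaminski, Nenov, and Cuenca Grau (2014a).

First rename $Q'$ and all IDB predicates to fresh predicates, and add rules that copy the input facts into them. Write $Q'$ again for the renamed output predicate. Move the atoms over these fresh predicates to the opposite sides of their rules, replacing each predicate by one for its complement, and add $\top$-atoms for safety. By linearity, the result is datalog. It is inconsistent with $\mathcal D$ and the complement fact for $Q'(\vec a)$ iff the rewriting entails $Q'(\vec a)$.

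Now append $k$ parameters $\vec y$ to the complement predicates, as in $\Xi^*$. Assert the complement of $Q'(\vec y)$ for parameter $\vec y$, and replace empty heads by $\mathit{Out}(\vec y)$. Lemma 18 gives $p+k\ge3k$. ∎

**Proof of Theorem 15.** Agreement of two programs on a given dataset is decidable, so rewritability is in $\Sigma^0_2$.

For hardness, we reduce from the problem of whether a deterministic Turing machine $M$ accepts only finitely many inputs, which is $\Sigma_2^0$-complete (Rogers 1967). The accepting computations of $M$ can be encoded by words, one for each accepted input, so that the set of all other words is effectively context-free (Hartmanis 1967).

Let $K$ consist of these encodings with an arbitrary bit attached to each letter. Its complement is effectively context-free, by closure under inverse homomorphisms. The language $K$ is finite iff $M$ accepts finitely many inputs. If $K$ is infinite, then for infinitely many $n$ it contains at least $2^n$ words of length $n$.

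Use a binary predicate $a$ for each letter $a$. Let $\mathcal R_0$ contain the usual datalog rules, with a binary predicate for each nonterminal, that derive $\bot$ when a walk from an $S$-element to a $T$-element is labelled by a word outside $K$. It also contains, for all letters $a$ and $i=1,2,3$, the rules
$$C(x_1,x_2,x_3)\to S(x_i),\qquad S(x)\wedge S(y)\to\mathit{Sim}(x,y),$$
$$\mathit{Sim}(x,y)\wedge a(x,x')\wedge a(y,y')\to\mathit{Sim}(x',y'),\qquad \mathit{Sim}(x,y)\wedge\mathit{Sim}(y,z)\to\mathit{Sim}(x,z).$$
The program $\mathcal R_M$ extends $\mathcal R_0$ by
$$C(x_1,x_2,x_3)\to X(x_1)\vee X(x_2)\vee X(x_3),\qquad X(x)\wedge a(x,y)\to X(y),$$
$$X(x)\wedge T(x)\wedge\mathit{Sim}(x,y)\to Y(y),\qquad Y(x)\wedge Y(y)\wedge\mathit{Opp}(x,y)\to\bot .$$
We show that $\mathcal R_M$ is rewritable iff $K$ is finite.

*Suppose that $K$ is finite.* The rewriting includes $\mathcal R_0$, so consider a dataset $\mathcal D$ for which $\mathcal R_0\cup\mathcal D$ is satisfiable. Predicates other than $X$ and $Y$ occur only in the bodies of the additional rules. We may therefore interpret them as in the least model of $\mathcal R_0\cup\mathcal D$. In that model, every walk from $S$ to $T$ has its label in $K$. It remains to define the entailment of $\bot$ and of facts $X(b)$ and $Y(b)$.

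Define the following sets.

- $X_0$ contains the elements reachable from the $X$-facts of $\mathcal D$ by walks, including empty walks.
- $Y_0$ contains the elements given by $Y$-facts of $\mathcal D$ and the $\mathit{Sim}$-successors of $X_0\cap T$.
- For $u\in K$, the set $Y_u$ contains the $\mathit{Sim}$-successors of the $T$-elements reached from $S$ by a walk labelled $u$.
- For $I\subseteq K$, put $Y_I=Y_0\cup\bigcup_{u\in I}Y_u$.

We claim that the query is not entailed iff some $I\subseteq K$ satisfies three conditions.

1. $Y_I$ contains no $\mathit{Opp}$-pair, and $b\notin Y_I$ if the query is $Y(b)$.
2. $b\notin X_0$ if the query is $X(b)$.
3. Every $C$-fact has a *good* argument. An element is good if no walk labelled in $K\setminus I$ leads from it to $T$ and, when the query is $X(b)$, it does not reach $b$.

Given a countermodel, let $I$ be the set of labels of walks from $X\cap S$ to $T$. Any two elements reached from $S$ by the same word are related by $\mathit{Sim}$ in both directions. By transitivity, they have the same $\mathit{Sim}$-successors. Thus $Y_I\subseteq Y$ and $X_0\subseteq X$, and every member of $X\cap S$ is good. The three conditions follow.

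Conversely, given $I$, let $X$ consist of $X_0$ and all elements reachable from good arguments of $C$-facts, and let $Y=Y_I$. Every walk from such an argument to $T$ is labelled in $I$, so this is a countermodel. The claim is proved.

For fixed $I$, the failure of one of the three conditions is definable in datalog with parameter $b$, because $K$ is finite. Entailment is the conjunction of these definitions over the finitely many sets $I$. Hence $\mathcal R_M$ has a datalog rewriting.

*Suppose that $K$ is infinite.* Choose $n$ such that $K$ has at least $2^n$ words of length $n$, and consider a 3-CNF formula with at most $2^{n-1}$ variables. Assign distinct such words to its literals. For each literal $\ell$, create a separate path labelled by its word, from an $S$-element $s_\ell$ to a $T$-element $t_\ell$. Add the facts $\mathit{Opp}(t_\ell,t_{\neg\ell})$, and add $C(s_{\ell_1},s_{\ell_2},s_{\ell_3})$ for each clause $\ell_1\vee\ell_2\vee\ell_3$.

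On this dataset $\mathcal R_0$ is satisfiable, and $t_\ell$ is $\mathit{Sim}$-related only to itself. A model of $\mathcal R_M$ amounts to a consistent set of literals that meets every clause. Hence the dataset is inconsistent with $\mathcal R_M$ iff the formula is unsatisfiable.

By König's theorem, a bipartite graph with $n$ vertices on each side has a perfect matching iff it has no vertex cover with fewer than $n$ vertices. The existence of such a cover is expressed by a fixed 3-CNF of polynomial size, which bounds the number of chosen vertices, together with one clause for each edge. For infinitely many $n$ we thus obtain a fixed dataset of polynomial size, and one optional $C$-fact per possible edge, such that inconsistency expresses the existence of a perfect matching.

Ground a datalog rewriting over the constants of this dataset and unroll its fixpoint computation. This gives a monotone circuit of polynomial size whose inputs are the optional facts. However, monotone circuits for bipartite perfect matching require size $n^{\Omega(\log n)}$ for all large $n$ (Razborov 1985). Hence $\mathcal R_M$ has no datalog rewriting. ∎

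**Proof of Corollary 16.** A $\Sigma_2^0$-complete set is in neither $\Sigma^0_1$ nor $\Pi^0_1$, which gives the first statement. A computable size bound would leave only finitely many candidate rewritings, up to renaming of fresh symbols. Correctness of a candidate is a $\Pi^0_1$ condition, and so is a finite disjunction of such conditions. Rewritability would then be in $\Pi_1^0$, contrary to Theorem 15. ∎
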